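# Subsidy-Optimal Aggregation of Costly Probabilistic Forecasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction markets pay for information out of a bounded subsidy. Recent fee designs are judged by how closely they track the exact Bregman fee of a cost-function market. We show that this benchmark is itself polynomially wasteful. Suppose that $N$ traders can each observe one flip of a coin of unknown bias at cost $c$. To make every observation worthwhile, cost-function markets and the fee mechanisms SQPM and SpanPM need a worst-case loss of $\Omega(cN^2)$. We introduce a *reflecting fee*, which is never below the Bregman fee, and use it to reduce the subsidy to $\Theta(cN)$, the optimum over all market makers. If no arbitrage must also hold when orders are filled in pieces, we prove that the optimal subsidy is $\Theta(cN^{3/2})$. Both characterizations extend to general regular sequences of Bayesian forecasts, the first with any number of outcomes. Finally, for markets in which splitting an order never lowers its cost, we prove that the optimal exponent lies strictly between $3/2$ and $2$.

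## 1 Introduction

A forecast is costly to produce. An analyst has to read a filing, or a model has to be run on new data. A prediction market covers this cost through trading profit, funded by the market maker's bounded loss (Hanson, 2003). A sponsor therefore needs to know how much information a given subsidy can buy.

In a cost-function market, a trader pays the current value of her order plus a Bregman fee (Abernethy et al., 2013). Smooth Quadratic Prediction Markets (SQPM) charge a larger quadratic fee (Nueve and Waggoner, 2025). Chen et al. (2026) observe that this surcharge can discourage small corrections. Their mechanism, SpanPM, brings the fee close to the Bregman fee and recovers nearly all of its trader surplus in simulations with a sequentially updated Dirichlet belief.

**The exact Bregman fee also underpays small corrections.** In the Dirichlet model, the $t$-th signal moves the forecast by about $1/t$. A smooth cost function with subsidy $B$ pays about $B/t^2$ for that move. Early traders collect most of the subsidy, and information stops arriving after about $\sqrt{B/c}$ signals. The same money would cover the cost of $B/c$ signals.

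We determine how much of this gap can be closed. The answer depends on the protection required against order splitting (Table 1).

| Class of market makers | Minimum subsidy | Result |
|---|---|---|
| Cost function plus a monotone surcharge (includes SQPM and SpanPM) | $\Theta(cN^2)$ | Theorem 1 |
| Split-proof markets | $\Omega(cN^{3/2+\eta})$ and $O(cN^{2-\eta})$ | Theorem 4 |
| Arbitrage-free order books | $\Theta(cN^{3/2})$ | Theorem 3 |
| Fees dominating the Bregman fee, or no restriction | $\Theta(cN)$ | Theorem 2 |

*Table 1: Worst-case loss needed to buy $N$ coin flips of cost $c$. Here $\eta>0$ is a constant.*

The paper makes four contributions:

- We prove a quadratic barrier for all cost functions and all surcharges that grow with order size, even history-dependent ones.
- We identify the dominating fee that rewards information most, and use it to match the subsidy of the best unrestricted market maker.
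- We determine the optimal subsidy of arbitrage-free order books up to constant factors.
- We show that split-proof markets polynomially outperform every fixed cost function and are polynomially outperformed by order books.

## 2 Preliminaries

**Forecasts.** There are $d$ outcomes and a sequence of finite-valued signals $S_1,S_2,\dots$. Let $\mu_t\in\Delta_d$ be the distribution of the outcome given the first $t$ signals. Write $\mathbb E_t$ for expectation given the history through round $t$, and set

$$\xi_t=\mu_t-\mu_{t-1},\qquad |\xi_t|=\tfrac12\|\xi_t\|_1,\qquad v_t=\mathbb E_{t-1}|\xi_t|.$$

**Definition 1 (Regular forecasts).** Let $(\sigma_t)$ be positive and nonincreasing, with $\sigma_t\le\kappa\sigma_{2t}$ for a constant $\kappa$. The forecasts are *regular with scale* $(\sigma_t)$ if, almost surely,

$$|\xi_t|\le\sigma_t\ \text{ for all }t,\qquad \inf_t v_t/\sigma_t>0,\qquad \inf_{t,i}\mu_{t,i}>0.$$

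No independence or symmetry is assumed.

**Trading protocol.** In round $t$, the market maker posts a history-dependent rule $\mathrm{Pay}_t:\mathbb R^d\to\mathbb R\cup\{\infty\}$ with $\mathrm{Pay}_t(0)=0$, or a lottery over finitely many such rules. An order $r$ pays $r_i$ in outcome $i$.

Trader $t$ is risk-neutral, appears once, and knows the earlier signals. She may observe $S_t$ at cost $c>0$, and then announces a forecast. The maker draws the rule and executes an order $r_t$ that is optimal for this forecast. We assume that optimal orders exist. Under a deterministic rule, she can equivalently place the order herself.

Announcing her belief $\mu$ is optimal and yields

$$U_t(\mu)=\sup_r\{\langle\mu,r\rangle-\mathrm{Pay}_t(r)\},$$

averaged over the lottery. It is uniquely optimal when $U_t$ is strictly convex. The value of her signal is

$$V_t=\mathbb E_{t-1}U_t(\mu_t)-U_t(\mu_{t-1})\ge0.$$

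Our lower bounds allow the maker to know the signal law and all past signals.

**Market-design guarantees.** The worst-case loss is at most $B$ if the remaining budget

$$W_t=B\mathbf 1-\sum_{u\le t}\bigl(r_u-\mathrm{Pay}_u(r_u)\mathbf 1\bigr)$$

is coordinatewise nonnegative after every history. The market has *no arbitrage* if no run of consecutive orders, starting from any history, has positive profit in every outcome. Both requirements cover arbitrary orders and announcements.

**Definition 2 (Buying signals).** Fix $\varepsilon\in(0,1)$. A market *buys $N$ signals* if, when traders observe their signals and announce truthfully,

$$\Pr(V_t\ge c\text{ for all }t\le N)\ge1-\varepsilon.$$

The *minimum subsidy* of a class is the infimum of the worst-case losses of its members that buy $N$ signals.

Asymptotic statements concern $N\to\infty$. Constants may depend on $\varepsilon$ and the signal law, but not on $N$ or $c$.

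**Price-plus-fee markets.** Given a cost function $C$ and inventory $q$, let $p_q=\nabla C(q)$ and write $\mathrm{Pay}(r)=\langle p_q,r\rangle+\mathrm{Fee}(q,r)$. The Bregman fee is

$$D_C(q+r,q)=C(q+r)-C(q)-\langle p_q,r\rangle.$$

We call a fee *dominating* if it is at least the Bregman fee on every order. Payments then sum to at least the change in $C$, so the market inherits no arbitrage and the loss bound of $C$. The Logarithmic Market Scoring Rule (LMSR) has $C(q)=b\log\sum_ie^{q_i/b}$.

**Coin running example.** When $d=2$, we identify a forecast with the probability of outcome 1, and an order with the net number of shares of outcome 1. Riskless shifts are absorbed into the payment, and $q_t=\sum_{u\le t}r_u$.

In the *coin model*, $\theta$ is uniform on $[0,1]$. Given $\theta$, the signals and the outcome are independent flips of bias $\theta$. These forecasts are regular with $\sigma_t=1/(t+2)$. Under a deterministic rule with $V_t>0$, no order is optimal after both signals, so the order alone reveals the signal.

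## 3 Reflecting Fee Design

**Overview.** We first isolate the property that limits existing fees. We then derive the best dominating fee for a single round and spread its rewards over time. All proofs are in the appendix.

### 3.1 The Quadratic Barrier

A binary market has a *monotone surcharge* if, for a fixed differentiable convex $C$, the excess

$$\mathrm{Pay}_t(r)-\bigl[C(q_{t-1}+r)-C(q_{t-1})\bigr]$$

is nondecreasing in $|r|$ on each side of zero. The excess may depend on the history and may be infinite, as with a trade cap. This class contains the cost-function markets. It also contains SQPM, SpanPM and the FixedEnv baseline of Chen et al. (2026), all with softmax cost (Appendix B.1).

**Theorem 1 (Quadratic barrier).** *In the coin model, the minimum subsidy of markets with a monotone surcharge is $\Theta(cN^2)$.*

A monotone surcharge never leads a trader to push $p_q$ past her belief. A share can then be traded back and forth only when the forecast crosses its price, which happens rarely late in the market.

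### 3.2 The Optimal Dominating Fee

Let $m$ be the most recent forecast. The *reflecting fee* is

$$\mathrm{Fee}^m(q,r)=\max\{D_C(q+r,q),\ \langle m-p_q,r\rangle\}.\tag{1}$$

The trader pays the larger of the cost-function charge and the value of her order under $m$. Let $U^m$ be the resulting profit function, and let $\Phi_m(q)=C(q)-\langle m,q\rangle$.

**Proposition 1 (Optimality of reflection).** *Fix $C$, $q$ and $m$. Then $U^m(m)=0$, and the profit function $U$ of any dominating fee satisfies $U(\mu)-U(m)\le U^m(\mu)$ for all $\mu$. Hence (1) maximizes the value of every signal whose forecasts average to $m$. For the LMSR, if $\Phi_m(q)\ge b\log d$, then*

$$U^m(\mu)\ge\bigl(\Phi_m(q)-b\log d\bigr)|\mu-m|-\langle\mu-m,q\rangle.\tag{2}$$

The last term has mean zero, so the reward is linear in the size of the update.

**Reflection instead of descent.** SQPM makes traders run gradient descent on $\Phi_m$, and SpanPM approaches Newton's method. This potential also measures the unspent subsidy, so descending it spends the subsidy. Under (1), a trader with a small update moves across the current sublevel set of $\Phi_m$ to another point on its boundary. She takes a large position while the potential barely falls.

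### 3.3 Matching the Unrestricted Optimum

Offering (1) in every round would overpay early traders. We offer it with probability proportional to $1/\sigma_t$.

**Theorem 2 (Optimal subsidy).** *For regular forecasts on any number of outcomes, the minimum subsidy over all market makers is*

$$\Theta\bigl(cN+c/\sigma_N\bigr).$$

*It is attained by an LMSR with a randomized dominating fee, under which truthful announcement is uniquely optimal. A deterministic dominating fee, tuned to the signal law, also attains it.*

The first term is the total cost of the signals. The second is the position that the last trader needs in order to recover her cost. The randomized design uses only $\mu_0$, the scale $(\sigma_t)$ and one regularity constant of the signal law.

## 4 Subsidy under Order Splitting

The reflecting fee treats an order as one indivisible transaction. This section studies two stronger requirements in binary markets.

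### 4.1 Orders Filled in Pieces

**Definition 3 (Arbitrage-free order book).** An *order book* has convex rules $\mathrm{Pay}_t$. An order may be executed as consecutive fills in the same direction, where filling from $x$ to $y$ costs $\mathrm{Pay}_t(y)-\mathrm{Pay}_t(x)$. The book is *arbitrage-free* if no run of consecutive fills has positive profit in both outcomes.

An arbitrageur may now start or stop in the middle of an order.

**Theorem 3 (Optimal subsidy of order books).** *For regular binary forecasts, the minimum subsidy of arbitrage-free order books is*

$$\Theta\bigl(c\sqrt N/\sigma_N\bigr).$$

*The lower bound allows lotteries, and a deterministic book attains it.*

For the lower bound, we show that any such book can pay only $O(B\delta)$ for information while the forecast stays in a window of width $\delta$. The last $N/2$ forecasts occupy a window of width about $\sqrt N\sigma_N$.

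**Moving liquidity without arbitrage.** The upper bound concentrates liquidity near the forecast, but recentering a book usually creates arbitrage. Our book recenters freely only at inventory levels that it has never visited. When the forecast falls, it buys back blocks of doubling size. One rebound then lets it resell the last block at a margin that pays for the return to unvisited levels. This is the classical doubling strategy, applied to the maker's inventory.

### 4.2 Split-Proof Markets

**Definition 4 (Split-proofness).** A deterministic market is *split-proof* if, after every history,

$$\mathrm{Pay}_t(r)+\mathrm{Pay}_{t+1}(r')\ge\mathrm{Pay}_t(r+r'),$$

where $\mathrm{Pay}_{t+1}$ is any rule that can follow the order $r$.

A trader who controls several consecutive rounds then does no better than with a single order. Cost-function markets satisfy the condition with equality.

**Theorem 4 (Split-proof markets lie strictly between).** *In the coin model, there is $\eta>0$ such that the minimum subsidy of split-proof markets is*

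$$\Omega(cN^{3/2+\eta})\quad\text{and}\quad O(cN^{2-\eta}).$$

*The market giving the upper bound observes only orders and needs no horizon. It has instantaneous prices, no arbitrage, expressiveness, information incorporation and one-shot incentive compatibility.*

The last three properties mean that every belief is a possible price, that repeating an order is never cheaper, and that an optimal order moves the price to the trader's belief.

The construction occasionally raises the cost function while preserving its value and slope at the current inventory. Each revision gathers liquidity within an interval on which the posterior density of $\theta$ is approximately concave. On average this increases the liquidity near the limiting price, and the gains multiply across time scales.

## 5 Consequences for Evolving Beliefs

In the coin model, $N$ signals give $\mathbb E(\mu_N-\theta)^2=1/(6(N+2))$. Inverting our bounds gives the accuracy that a subsidy $B$ can fund.

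| Market makers | Signals bought | Corresponding squared error |
|---|---|---|
| Monotone surcharge | $\Theta((B/c)^{1/2})$ | $\Theta((c/B)^{1/2})$ |
| Arbitrage-free order books | $\Theta((B/c)^{2/3})$ | $\Theta((c/B)^{2/3})$ |
| Dominating fees | $\Theta(B/c)$ | $\Theta(c/B)$ |

*Table 2: Information bought with subsidy $B$ in the coin model.*

Theorem 2 also covers the Dirichlet beliefs simulated by Chen et al. (2026). With total prior weight $\alpha$,

$$\xi_t=\frac{e_{S_t}-\mu_{t-1}}{t+\alpha},\qquad v_t=\frac{1-\|\mu_{t-1}\|_2^2}{t+\alpha},$$

and $\mu_t$ converges to an interior point. These forecasts are regular with $\sigma_t=1/(t+\alpha)$. For every fixed $d$, the optimal subsidy is therefore proportional to the cost of the signals.

## 6 Related Work

For one forecaster, Li et al. (2022) show that a V-shaped scoring rule maximizes the incentive for effort under a payment bound, and that the quadratic rule can be quadratically worse. The linear reward in (2) builds on that insight. Our problem is to reuse one budget for many traders without creating arbitrage. Neyman et al. (2021) study one forecaster who buys coin flips. Schoenebeck et al. (2021) and Galanis and Mikhalishchev (2024) study costly information in markets, focusing on welfare and on aggregation in the limit.

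Chen and Pennock (2007) relate loss to liquidity for fixed cost functions. Adaptive designs respond to trading activity (Othman et al., 2013; Li and Vaughan, 2013; Abernethy et al., 2014), learn among liquidity regimes (Nueve et al., 2026), or schedule expected loss (Moallemi et al., 2026). We know of no earlier characterization of the subsidy needed for $N$ costly signals.

Dudík et al. (2014) switch cost functions while preserving prices and the loss bound, in order to reduce rewards. Theorem 4 uses such switches to increase later rewards. Split-proofness is an analogue of path deficiency (Angeris and Chitra, 2020), and concentrating liquidity in a price window is familiar from Adams et al. (2021).

## 7 Conclusion

Fee design changes the exponent of the subsidy needed to buy information. In the coin model, a dominating fee lowers it from $2$ to the optimal value $1$. Ruling out arbitrage across partial fills raises it to exactly $3/2$. Even full split-proofness leaves room for a polynomial improvement over every fixed cost function.

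## Limitations

We do not determine the exact split-proof exponent. Theorem 3 concerns binary outcomes, and Theorems 1 and 4 concern the coin model. Constants are not optimized, and we report no simulations. Traders are risk-neutral, appear once, and know the earlier signals.

The markets of Theorems 2 and 3 exclude riskless profit, but a trader with several identities can manipulate them for expected profit. Both can have bid–ask spreads and can decline orders. In particular, the reflecting fee meets the protection condition of Chen et al. (2026) but not their $o(\|r\|)$ condition, and its forecast is the last announcement rather than $p_q$. Beyond binary signals, the deterministic markets of these two theorems may make truthful announcement only weakly optimal.

## A Additional Preliminaries

**Good rounds.** For $a\in(0,1/2)$, call round $t$ *good* if $\min_i\mu_{u-1,i}\ge a$ and $v_u\ge a\sigma_u$ for all $u\le t$. This is known before round $t$. By regularity, we can fix $a$ so that all rounds are good except with probability $\min(\varepsilon,1-\varepsilon)/4$.

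Since $(\mu_t)$ is a bounded martingale, $\sum_tv_t^2<\infty$ almost surely. Regularity then gives $\sum_t\sigma_t^2<\infty$, and monotonicity gives $t\sigma_t^2\to0$.

**Lemma 1 (Budget accounting).** *Suppose that the worst-case loss is at most $B$, and let $h_t=\langle\mu_t,W_t\rangle\ge0$.*

1. *We have $h_0=B$ and $\mathbb E_{t-1}h_t\le h_{t-1}-V_t$.*
2. *In a good round, $V_t\le\sigma_th_{t-1}/a$.*
3. *If $d=2$, then $|q_t|\min(\mu_t,1-\mu_t)\le h_t$. If also $\sigma_n\le a/2$, and $\tau\in[n,N]$ is a stopping time with all rounds in $(n,\tau]$ good, then $\mathbb E|q_\tau-q_n|\le4B/a$.*

*Proof.* For part 1, $\mathbb E_{t-1}h_t=h_{t-1}-\mathbb E_{t-1}U_t(\mu_t)$ and $U_t(\mu_{t-1})\ge0$.

For part 2, let $f(\mu)=\langle\mu,W_{t-1}\rangle-U_t(\mu)$. This is an average of infima of linear functions $\langle\mu,W\rangle$ with $W\ge0$. In a good round, $\mu_t\ge(1-\sigma_t/a)\mu_{t-1}$ coordinatewise, so $f(\mu_t)\ge(1-\sigma_t/a)f(\mu_{t-1})$. Thus

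$$V_t=f(\mu_{t-1})-\mathbb E_{t-1}f(\mu_t)\le\sigma_tf(\mu_{t-1})/a\le\sigma_th_{t-1}/a.$$

For part 3, the two coordinates of $W_t$ are nonnegative and differ by $|q_t|$, which gives the first claim. On $\{\tau>n\}$, both $\mu_n$ and $\mu_\tau$ lie in $[a/2,1-a/2]$. Hence $|q_\tau-q_n|\le2(h_n+h_\tau)/a$, and optional stopping applies. ∎

**Coin facts.** We use the following standard properties of the coin model.

- The forecast $\mu_t$ is uniform on $\{1,\dots,t+1\}/(t+2)$, and $\mu_t\to\theta$ almost surely.
- Given $t$ signals, $\theta$ has a beta law with mean $\mu_t$ and variance $\mu_t(1-\mu_t)/(t+3)$.
- The standardized beta law tends to the standard normal as $t\to\infty$, uniformly for $\mu_t$ in a compact subset of $(0,1)$.

## B Proofs for Reflecting Fee Design

### B.1 Proof of Theorem 1

**Upper bound.** For the LMSR started at price $1/2$, Pinsker's inequality gives $V_t\ge2b\,\mathbb E_{t-1}\xi_t^2\ge2ba^2\sigma_t^2$ in good rounds. So $b=O(cN^2)$ suffices, and the loss is at most $b\log2$.

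**Lower bound.** Suppose that the market buys $N$ signals with loss at most $B$. Put $n=\lceil N/2\rceil$ and $Q=4B/(a(1-\varepsilon))$. Let $\tau$ be the first $t\ge n$ such that $t=N$, or $|q_t|>Q$, or round $t+1$ is not good.

The maximal inequality gives $\Pr(\sup_th_t>aQ)\le(1-\varepsilon)/4$. By Lemma 1, with probability at least $(1-\varepsilon)/2$ we have both $\tau=N$ and $V_t\ge c$ for all $t\le N$.

An uninformed trader could also place $r_t$, so $V_t\le\mathbb E_{t-1}[r_t\xi_t]$. Therefore

$$\frac{1-\varepsilon}{2}\,c(N-n)\le\mathbb E\sum_{n<t\le\tau}V_t\le\sigma_n\,\mathbb E\sum_{n<t\le\tau}|r_t|.\tag{3}$$

If $0<r<r_t$, optimality and the monotone surcharge give

$$\mu_t(r_t-r)\ge\mathrm{Pay}_t(r_t)-\mathrm{Pay}_t(r)\ge C(q_t)-C(q_{t-1}+r).$$

Letting $r\uparrow r_t$ shows that the inventory crosses a level $\ell$ upward only if $\mu_t\ge C'(\ell)$. Likewise, it crosses downward only if $\mu_t\le C'(\ell)$.

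Let $k(\ell)$ count the crossings of $\ell$ in rounds $(n,\tau]$, so that $\sum|r_t|=\int k(\ell)\,d\ell$. Ignore the finitely many levels $q_t$. If $k(\ell)=1$, then $\ell$ lies between $q_n$ and $q_\tau$. If $k(\ell)\ge2$, then $|\ell|\le Q$, and the forecast reaches or passes $C'(\ell)$ between consecutive crossings. In that case

$$k(\ell)\le2(k(\ell)-1)\le2\,\#\{u\in(n,N]:|\mu_{u-1}-C'(\ell)|\le\sigma_u\}.$$

At most two of the $u$ equally likely values of $\mu_{u-1}$ lie within $\sigma_u$ of a given point. The count therefore has expectation at most $\sum_{n<u\le N}2/u\le2$. Lemma 1 now gives $\mathbb E\sum|r_t|\le4B/a+8Q$, and (3) yields $B=\Omega(cN^2)$. ∎

**Existing mechanisms have monotone surcharges.** Take $C(q)=L^{-1}\log(1+e^{Lq})$ and $H=C''(q)$. By symmetry, consider $r>0$. Since $|C'''|\le LC''$ and $C''\le L/4$, the marginal Bregman fee is at most both $H(e^{Lr}-1)/L$ and $Lr/4$. Each of the following marginal fees is at least one of these bounds.

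- SQPM has marginal fee $Lr/2$, after the cheapest riskless shift.
- SpanPM has marginal fee $H(e^{2Lr}-1)/(2L)$ up to its cap.
- FixedEnv has marginal fee $2Hr(e^A-1-A)/A^2$ for $2Lr\le A$. Comparing power series gives $2(e^A-1-A)/A^2\ge(e^{A/2}-1)/(A/2)\ge(e^{Lr}-1)/(Lr)$.

### B.2 Proof of Proposition 1

The reflecting payment is at least $\langle m,r\rangle$, so $U^m(m)=0$. For any dominating fee, $U(m)\ge0$ and $U(m)\ge\langle m,r\rangle-\mathrm{Pay}(r)$. Hence

$$\mathrm{Pay}(r)+U(m)\ge\max\{C(q+r)-C(q),\ \langle m,r\rangle\}.$$

Subtracting from $\langle\mu,r\rangle$ and taking suprema gives $U(\mu)-U(m)\le U^m(\mu)$.

For (2), let $z=\Phi_m(q)-b\log d\ge0$ and $A=\{i:\mu_i>m_i\}$. Then

$$\Phi_m(z\mathbf 1_A)\le C(z\mathbf 1_A)\le z+b\log d=\Phi_m(q).$$

The order $r=z\mathbf 1_A-q$ therefore costs exactly $\langle m,r\rangle$. Its expected profit is $z|\mu-m|-\langle\mu-m,q\rangle$. ∎

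### B.3 Proof of Theorem 2

**Lower bound.** Part 1 of Lemma 1 gives $B\ge\mathbb E\sum_{t\le N}V_t\ge(1-\varepsilon)cN$. With probability at least $(1-\varepsilon)/2$, round $N$ is good and $V_N\ge c$. Part 2 then gives $\sigma_NB/a\ge(1-\varepsilon)c/2$.

**Construction.** Let $\Lambda=\max(N,1/\sigma_N)$ and $b=c\Lambda/\log d$. Start the LMSR at $q_0=He_j$, where $\mu_{0,j}\le1/2$ and $H$ is chosen below. In round $t\le N$, draw the rule as follows:

- with probability $\pi_t=1/(2\Lambda\sigma_t)\le1/2$, use the reflecting fee at the last forecast;
- with probability $\varepsilon/(4N)$, use the Bregman fee;
- otherwise, charge $\max_ir_i$.

Execute no trade whenever that is optimal, as it always is in the third case. Close the market after round $N$.

All three rules dominate the LMSR. The second makes $U_t$ strictly convex. With $w(q)=C(q)\mathbf 1-q>0$, the loss in outcome $i$ is at most

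$$w_i(q_0)-w_i(q_t)\le H+c\Lambda.$$

Let $g_t=\Phi_{\mu_t}(q_t)=\langle\mu_t,w(q_t)\rangle$, so that $g_0\ge H/2$. By (2), a good round has $V_t\ge\pi_t(2c\Lambda/a)(a\sigma_t)=c$ provided that

$$g_{t-1}\ge(1+2/a)c\Lambda.\tag{4}$$

We will find a constant $\gamma>0$, independent of $H$, $N$ and $c$, with the following property. With probability at least $1-\varepsilon$, all rounds are good and $\min_{t\le N}g_t\ge\gamma g_0$. Taking $H=2(1+2/a)c\Lambda/\gamma$ then completes the proof.

**The potential is preserved.** Consider a reflecting round with $\mu_t\ne m=\mu_{t-1}$. An optimal order satisfies $C(q_t)-C(q_{t-1})\ge\langle m,r_t\rangle$, since otherwise the objective would be linear and nonconstant near $r_t$. Thus $\Phi_m(q_t)\ge\Phi_m(q_{t-1})$. This also holds when there is no trade. Unless the Bregman fee is drawn, we obtain

$$g_t/g_{t-1}\ge\min_i\mu_{t,i}/\mu_{t-1,i}.\tag{5}$$

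Set $x_t=\langle\xi_t,w(q_{t-1})\rangle/g_{t-1}$ in good rounds, and $x_t=0$ otherwise. These are martingale differences with $|x_t|\le\sigma_t/a$. In a good round without trade, $g_t/g_{t-1}=1+x_t$. Let $\chi_t$ indicate a reflecting round, and choose $t_0$ with $\sigma_{t_0}\le a/2$.

With probability at least $1-\varepsilon/2$, all rounds are good and the Bregman fee is never drawn. On this event, (5) gives $g_t/g_{t-1}\ge a$ for $t\le t_0$. For $t>t_0$,

$$\log(g_t/g_{t-1})\ge x_t-\sigma_t^2/a^2-3\chi_t\sigma_t/a.$$

When $\chi_t=0$, this follows from $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. When $\chi_t=1$, it follows from (5) and $\log(1-\sigma_t/a)\ge-2\sigma_t/a$.

Since $\sum\sigma_t^2<\infty$, Doob's inequality bounds all partial sums of $(x_t)$ by a constant, except with probability $\varepsilon/4$. Also $\mathbb E\sum_{t\le N}\chi_t\sigma_t=N/(2\Lambda)\le1/2$, so this sum is at most $2/\varepsilon$ except with probability $\varepsilon/4$. Summing the logarithms gives $\gamma$.

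**A deterministic fee.** Let $s(r)=\max_ir_i-\min_ir_i$ and $m=\mu_{t-1}$. As long as the round is good and (4) holds, charge

$$\max\{C(q+r)-C(q),\ \langle m,r\rangle+\beta_ts(r)\}.$$

Otherwise close the market.

Orders with nonnegative profit lie in a compact set modulo $\mathbf 1$, so $V_t$ is continuous in $\beta_t$. It is at least $c$ at $\beta_t=0$ by (2), and it vanishes at $\beta_t=1$. Choose $\beta_t$ so that $V_t=c$.

Again execute only strictly profitable optimal orders. Such an order pays exactly the LMSR charge, since otherwise scaling it up would increase its profit. Thus (5) holds, and the trader's expected profit is $\Phi_{\mu_t}(q_{t-1})-g_t\ge0$. Consequently $y_t=g_t/g_{t-1}-1$ satisfies

$$|y_t|\le\sigma_t/a,\qquad \mathbb E_{t-1}y_t=-c/g_{t-1}\ge-1/N.$$

Use (5) for $t\le t_0$, and $\log(1+y_t)\ge y_t-\sigma_t^2/a^2$ with Doob's inequality afterward. With probability at least $1-\varepsilon$, all rounds are good and $g_t\ge\gamma'g_0$ after every open round, for a constant $\gamma'>0$. With $H=2(1+2/a)c\Lambda/\gamma'$, condition (4) never fails on this event. ∎

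## C Proof of Theorem 3

**First-visit decomposition.** A *loop* is a run of fills that returns the inventory to its starting level. Consider a run from level $q$ to level $q'\ge q$, and mark the fills that visit levels in $(q,q']$ for the first time. The marked fills have total size $q'-q$ and form at most one interval in each order. The unmarked fills form finitely many loops. The case $q'<q$ is symmetric.

In an arbitrage-free book, loops have nonnegative cost. Conversely, suppose that loops have nonnegative cost and that all marginal prices lie in $[0,1]$. By the decomposition, a run with net purchases cannot profit in outcome 0, and a run with net sales cannot profit in outcome 1. The book is then arbitrage-free.

### C.1 Lower Bound

Let $n=\lceil N/2\rceil$ and $\delta=2\sqrt{N/(1-\varepsilon)}\,\sigma_n$. Let $\tau$ be the first $t\ge n$ such that $t=N$, or $|\mu_t-\mu_n|>\delta$, or round $t+1$ is not good. By Doob's inequality, with probability at least $(1-\varepsilon)/2$ we have both $\tau=N$ and $V_t\ge c$ for all $t\le N$. Since $\sigma_n\le\delta$, any two forecasts with indices in $[n,\tau]$ differ by at most $4\delta$.

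Let $o_t\ge0$ be the best expected profit at belief $\mu_{t-1}$ under the rule drawn in round $t$. Apply the decomposition to rounds $(n,\tau]$, say with $q_\tau\ge q_n$. For a marked interval $[x,y]\subseteq[0,r_t]$, convexity gives

$$\mathrm{Pay}_t(y)-\mathrm{Pay}_t(x)\ge\mathrm{Pay}_t(y-x)\ge\mu_{t-1}(y-x)-o_t.$$

Valued at $\mu_\tau$, this fill earns at most $o_t+4\delta(y-x)$. Loops earn at most zero. Hence, on every path,

$$\sum_{n<t\le\tau}\bigl(\mu_\tau r_t-\mathrm{Pay}_t(r_t)-o_t\bigr)\le4\delta|q_\tau-q_n|.$$

The event $\{t\le\tau\}$ is known before round $t$, and on it $\mathbb E_t\mu_\tau=\mu_t$. The left side therefore has expectation $\mathbb E\sum_{n<t\le\tau}V_t$. By Lemma 1,

$$\frac{1-\varepsilon}{2}\,c(N-n)\le16\delta B/a.$$

Since $\sigma_n\le\kappa\sigma_N$, we conclude that $B=\Omega(c\sqrt N/\sigma_N)$.

### C.2 The Order Book

Let $K\ge1$ be a large constant. For $\sqrt N<t\le N$, define

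$$K_t=K(N/t)^{1/20},\qquad \delta_t=\frac{\sqrt t\,\sigma_t}{K_t},\qquad \lambda_t=\frac{2\kappa^2c}{a^2\sigma_t^2},$$

$$u_t=\lambda_t\delta_t,\qquad k_t=\lceil8\log_2K_t\rceil,\qquad R_t=6\cdot2^{k_t}u_t.$$

For large $N$, we have $4\sigma_t\le\delta_t\le a/4$ throughout this range.

**Opening.** Initially the maker only sells. In rounds $t\le\sqrt N$, it offers $2c/(a\sigma_t)$ shares at the last forecast. In each later round $t$, it offers a *reserve* of $R_t$ shares at the last forecast $x$, followed by $u_t$ shares at prices rising linearly from $x$ to $x+\delta_t$. When a whole reserve is bought, the first *cycle* starts.

**Cycles.** Suppose that a cycle starts in round $t$, with a reserve sold at price $x$ and ending at inventory level $z_0$. Put

$$\delta=\delta_t,\qquad u=u_t,\qquad x_k=x-k\delta,\qquad z_k=z_0-3u(2^k-1).$$

The cycle begins in stage $0$. In a round $t'$ of stage $k$, let $z'=z_0+u+R_{t'}$ and quote the following marginal prices. No other levels are available.

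| Inventory level $\ell$ | Marginal price | If the round ends here |
|---|---|---|
| $[z_{k+1}-u,\ z_{k+1}]$ | $x_{k+1}+(\ell-z_{k+1})/\lambda_t$ | enter stage $k+1$ |
| $(z_{k+1},\ z_k-u)$ | $x_{k+1}$ | close |
| $[z_k-u,\ z_k+u]$ | $x_k+(\ell-z_k)/\lambda_t$ | stay in stage $k$ |
| $(z_k+u,\ z')$ | $x_k+\delta$ | close |
| $[z',\ z'+u_{t'}]$ | $x_k+\delta+(\ell-z')/\lambda_{t'}$ | start a new cycle |

The new cycle has reserve $[z_0+u,z']$, sold at price $x_k+\delta$. The marginal price is continuous and nondecreasing, so the payment is convex. Ties are broken toward the smallest order.

Closing is permanent. The market also closes on reaching stage $k_t+1$, after round $N$, or when its next book would quote outside $[0,1]$ or allow inventory above $B$.

### C.3 No Arbitrage and Bounded Loss

We show that the maker's total receipts are nondecreasing over successive visits to any inventory level. This is equivalent to loops having nonnegative cost.

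A cycle stays above $z_{k_t+1}-u>z_0-R_t$, so it never revisits levels below its own reserve. It visits levels above $z_0+u$ only in its final round, and these are first visits. It therefore suffices to consider one cycle and levels up to $z_0+u$.

Let $P_k(\ell)$ be the total receipts at level $\ell$ in stage $k$. Let $P_*(\ell)$, for $\ell\le z_0$, be the receipts at $\ell$ while the reserve was being sold. Levels above $z_0$ visited in the starting round have receipts $P_0$.

First, $P_{k+1}\ge P_k$ on $[z_{k+1}-u,z_0+u]$. The two functions agree on $[z_{k+1}-u,z_{k+1}]$, and the slope of $P_{k+1}-P_k$ has three properties:

- it is nonnegative on $[z_{k+1},z_k]$;
- it equals $\delta$ on $(z_{k+1}+u,z_k-u)$, an interval of length $3u2^k-2u$;
- it is at least $-\delta$ on $[z_k,z_0+u]$, an interval of the same length.

Integrating the slope proves the inequality.

Second, $P_k\ge P_*$ wherever both are defined. For $k=0$, the functions agree at $z_0$, and below $z_0$ the slope of $P_0$ is at most the slope $x$ of $P_*$. Inductively, $P_{k+1}\ge P_k\ge P_*$ on $[z_{k+1},z_0]$. Below $z_{k+1}$, the slope of $P_{k+1}$ is again at most $x$, so the inequality persists.

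The book is therefore arbitrage-free. Its inventory stays in $[0,B]$, and its total receipts are nonnegative by the first-visit decomposition. Its loss is at most $B$.

### C.4 Rewards and Subsidy

We analyze truthful play without the inventory cap, stopped before the first round that is not good. Constants in this subsection do not depend on $K$. Quotes stay within $a$ of the last forecast, so they lie in $[0,1]$.

**Rewards.** Offering $z$ shares at the last forecast gives $V_t\ge zv_t/2$. Every opening round therefore has $V_t\ge c$, because $R_t\ge2c/(a\sigma_t)$.

In a cycle, each order moves the marginal price to the new forecast and never ends inside a flat range. A stage ends exactly when the forecast leaves $[x_k-\delta,x_k+\delta]$. Within $\sigma_{t'}$ of the last forecast, the book holds at least $\lambda_t$ shares per unit of price. So, for $t'\le2t$,

$$V_{t'}\ge\tfrac12\lambda_t\mathbb E_{t'-1}\xi_{t'}^2\ge\tfrac12\lambda_ta^2\sigma_t^2/\kappa^2=c.$$

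Say that a cycle *fails* if it reaches stage $k_t+1$ or runs past round $2t$. If no cycle fails, every good round up to $N$ has value at least $c$.

**Failure of one cycle.** A stage starts within $\delta/4$ of its center $x_k$ and stays within $5\delta/4$ of it. By optional stopping, the probability $p$ of a downward exit satisfies

$$-\delta/4\le-p\delta+(1-p)\,5\delta/4,$$

so $p\le2/3$. Stage $k_t+1$ is thus reached with probability at most $(2/3)^{k_t}\le K_t^{-4}$.

In each good round up to $2t$, the squared distance to the center gains at least $a^2\sigma_t^2/\kappa^2$ in expectation. From any moment, the expected number of such rounds left in the stage is therefore $O(\delta^2/\sigma_t^2)=O(t/K_t^2)$. The expected number of later stages is at most $3$, so the same bound holds for the cycle.

Apply Markov's inequality conditionally to two consecutive blocks of $\lfloor t/2\rfloor$ rounds. The cycle survives both with probability $O(K_t^{-4})$. Given the history at its start, a cycle thus fails with probability $O(K_t^{-4})$.

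**Number of cycles.** Consider the epoch $(N2^{-j-1},N2^{-j}]$, and let $\bar K_j=K2^{j/20}$. Within the epoch, $K_t$ is within a factor $2$ of $\bar K_j$, and $\sigma_t$ varies by at most a factor $\kappa$.

Every cycle that starts in the epoch, except possibly the last, completes its first stage there. That stage moves the forecast by at least $3\delta_t/4$. Squared martingale increments over disjoint stopping intervals in the epoch have total expectation at most the sum of $\sigma_t^2$ over the epoch. The expected number of cycles starting in the epoch is therefore $O(\bar K_j^2)$.

The probability that some cycle fails is at most $\sum_jO(\bar K_j^{-2})=O(K^{-2})$. Fix $K$ so that this is at most $\varepsilon/4$.

**Inventory.** The first $\sqrt N$ rounds use at most $2c\sqrt N/(a\sigma_N)$ shares. A cycle started in round $t$ raises the top level $z_0+u$ by

$$R_t+u_t=O\bigl(K_t^7c\sqrt t/\sigma_N\bigr).$$

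The expected sum over all cycles is at most

$$\sum_{j\ge0}O\bigl(\bar K_j^9\,2^{-j/2}\bigr)\frac{c\sqrt N}{\sigma_N}=O\!\left(\frac{K^9c\sqrt N}{\sigma_N}\right),$$

since $9/20<1/2$. The outstanding offer adds at most $\max_t(R_t+u_t)$, which obeys the same bound. By Markov's inequality, some $B=O(K^9c\sqrt N/(\varepsilon\sigma_N))$ makes the cap bind with probability at most $\varepsilon/4$. Together with the bounds for failed cycles and rounds that are not good, this shows that the book buys $N$ signals. ∎

## D Proof of Theorem 4

In both parts, $t_j=M^j$ for a large integer $M$, chosen separately in each part. We write $\mathbb E^j$ for $\mathbb E_{t_j}$.

### D.1 Upper Bound

**Construction.** Fix a smooth nonzero function $w\ge0$ supported on $[0,1]$, scaled so that $\psi=-w''$ satisfies $|\psi|,|\psi'|\le1$. Let $\varphi$ be the standard normal density. Integration by parts gives

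$$\gamma:=\int\psi\varphi=\int_0^1w(z)(1-z^2)\varphi(z)\,dz\in(0,1].$$

Put $u=\gamma/4$, and choose $M$ so that $s=M^{-1/2}\le\gamma^2/48$.

The maker maintains a function $G$ with $G''>0$ on $[0,1]$ and charges according to the cost function

$$C(q)=\max_{x\in[0,1]}\{xq-G(x)\}.$$

Initially $G(x)=4B(x-\tfrac12)^2$ and $q=0$. After round $t_j$, let $p_j$ be the price and put $\delta_j=\sqrt{p_j(1-p_j)/t_j}$. If $0<p_j<1$ and $p_j+\delta_j\le1$, replace $G(x)$ by

$$G(x)-u\,\delta_j^2\Bigl(\min_{[p_j,\,p_j+\delta_j]}G''\Bigr)\,w\Bigl(\frac{x-p_j}{\delta_j}\Bigr).$$

**Guarantees.** A revision lowers $G$, keeps $G''>0$, and preserves $G(p_j)$ and $G'(p_j)$. It therefore raises $C$ while preserving its value and slope at the current inventory. This proves split-proofness.

Total receipts equal the current $C(q)$, which is at least $\max(q,0)-B$. The loss is thus at most $B$. Any run of orders costs at least as much as one order under a cost function with slopes in $[0,1]$, so there is no arbitrage.

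Each $C$ is convex and differentiable with price range $[0,1]$. This gives instantaneous prices, expressiveness and one-shot incentive compatibility. If $p$ is the price after an order $r$, then $\mathrm{Pay}_t(r)\le pr\le\mathrm{Pay}_{t+1}(r)$, which is information incorporation.

**Liquidity is locally almost constant.** Under optimal trading, $p_j=\mu_{t_j}\to\theta\in(0,1)$. So all but finitely many revisions occur, and $\delta_{j+1}/\delta_j\to s$.

Let $\lambda_j$ be $G''$ just before revision $j$, and let $y_j$ be $\delta_j$ times the Lipschitz constant of $\log\lambda_j$. A revision gives

$$\lambda_{j+1}(x)=\lambda_j(x)\Bigl[1+u\rho_j(x)\,\psi\Bigl(\frac{x-p_j}{\delta_j}\Bigr)\Bigr],\qquad \rho_j(x)=\frac{\min_{[p_j,p_j+\delta_j]}\lambda_j}{\lambda_j(x)}.$$

On $[p_j,p_j+\delta_j]$, we have $1-y_j\le\rho_j\le1$ and $|\rho_j'|\le y_j/\delta_j$. Since $u\le1/4$, the logarithm of the bracket has Lipschitz constant at most $(y_j+1)/\delta_j$. Therefore

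$$y_{j+1}\le\frac{\delta_{j+1}}{\delta_j}(2y_j+1),\qquad\text{and hence}\qquad\limsup_jy_j\le\frac{s}{1-2s}\le2s.$$

**Liquidity at the price grows.** Let $Z_j=(p_{j+1}-p_j)/\delta_j$. For large $j$, the inequality $\log(1+x)\ge x-x^2$ gives

$$\log\lambda_{j+1}(p_{j+1})-\log\lambda_j(p_j)\ge u\psi(Z_j)-u^2-uy_j-y_j|Z_j|.$$

The posterior variance formula gives $\mathbb E^jZ_j^2\le1$ and $\mathbb E^j(\theta-p_{j+1})^2\le s^2\delta_j^2$. The conditional law of $(\theta-p_j)/\delta_j$ tends to the standard normal, and $\psi$ is bounded and 1-Lipschitz. Thus $\liminf_j\mathbb E^j\psi(Z_j)\ge\gamma-s$ almost surely.

Apply the strong law for martingale differences of bounded variance to the centered versions of $\psi(Z_j)$ and $|Z_j|$. Almost surely,

$$\liminf_j\frac1j\log\frac{\lambda_j(p_j)}B\ge u(\gamma-s)-u^2-2us-2s\ge\frac{3\gamma^2}{16}-3s\ge\frac{\gamma^2}8.$$

**Rewards.** Let $Z_j^*=\max_{t_j\le t\le t_{j+1}}|\mu_t-p_j|/\delta_j$. Doob's inequality gives $\mathbb E(Z_j^*)^2\le4$, so $Z_j^*/j\to0$ almost surely. For large $j$, every $t\in(t_j,t_{j+1}]$ and every $x$ within $\sigma_t$ of $\mu_{t-1}$ satisfy

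$$\log\lambda_{j+1}(x)\ge\log\lambda_j(p_j)-y_j(Z_j^*+1)-1.$$

With $\eta=\gamma^2/(10\log M)$, it follows that almost surely, for all large $t$,

$$V_t\ge\tfrac12Bt^\eta\,\mathbb E_{t-1}\xi_t^2=\frac{Bt^\eta\mu_{t-1}(1-\mu_{t-1})}{2(t+2)^2}.$$

Every $V_t$ is positive, and the process $(V_t/B)$ does not depend on $B$. Hence $\inf_tt^{2-\eta}V_t/B$ is an almost surely positive random variable that does not depend on $B$. Some $B=O(cN^{2-\eta})$ therefore buys $N$ signals.

### D.2 Lower Bound

**Attainable profit only decreases.** For a split-proof market with loss at most $B$, define on $[0,1]$

$$G_t(x)=\sum_{u\le t}\bigl(xr_u-\mathrm{Pay}_u(r_u)\bigr)+U_{t+1}(x).$$

This function is convex and at most $B$. Split-proofness gives $G_t\le G_{t-1}$. Optimality of $r_t$ gives $G_{t-1}(\mu_t)=B-h_t\le G_t(\mu_t)$. Thus $G_t(\mu_t)=B-h_t$ for $t\ge1$. By Lemma 1, this is a submartingale whose conditional increments are at least $V_t$.

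**Scales.** Put $p_j=\mu_{t_j}$, $\delta_j=t_j^{-1/2}$ and $X_j=p_{j+1}-p_j$. Then $\mathbb E^jX_j^2\le\delta_j^2$.

By the normal limit, there is $\beta\in(0,1]$, depending only on $a$, such that $\mathbb E^j|\theta-p_j|\ge2\beta\delta_j$ whenever $t_j$ is large and $p_j\in[a,1-a]$. Set

$$K=8/\beta,\qquad L_j=K\delta_j,\qquad R_j=4K^3\delta_j,$$

and choose $M$ with $\sqrt M\ge64K^4$. Then $R_{j+1}\le L_j^2/(4R_j)$. Also $\mathbb E^j|\theta-p_{j+1}|\le\delta_j/\sqrt M\le\beta\delta_j$. Hence there is $j_0\ge1$ such that, for $j\ge j_0$, we have $4L_j\le a$ and

$$\mathbb E^j|X_j|\ge\beta\delta_j\quad\text{whenever }p_j\in[a,1-a].$$

Let $A_j$ be the event that $p_i\in[a,1-a]$ for all $j_0\le i\le j$. We measure the liquidity near $p_j$ by the least $m_j\ge0$ such that, for some slope $\zeta$,

$$G_{t_j}(p_j+x)-G_{t_j}(p_j)-\zeta x\le m_j\bigl(|x|+x^2/R_j\bigr)\quad\text{whenever }p_j+x\in[0,1].\tag{6}$$

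On $A_{j_0}$, convexity and $G_{t_{j_0}}\le B$ give $m_{j_0}\le h_{t_{j_0}}/a$. So $\mathbb E[m_{j_0};A_{j_0}]\le B/a$.

**A fixed fraction is lost at each scale.** We claim that

$$\mathbb E[m_{j+1};A_{j+1}]\le(1-K^{-2})\,\mathbb E[m_j;A_j].\tag{7}$$

Condition on a history in $A_j$, and drop the index $j$ from $m,X,L,R,\delta$. Define

$$F(x)=G_{t_{j+1}}(p_j+x)-G_{t_j}(p_j)-\zeta x,\qquad y=m\bigl(|X|+X^2/R\bigr)-F(X).$$

Since $G_{t_{j+1}}\le G_{t_j}$, we have $F(x)\le m(|x|+x^2/R)$, so $y\ge0$. The submartingale property gives $\mathbb E^jF(X)\ge0$. Hence

$$\mathbb E^jy\le m\bigl(\mathbb E^j|X|+\delta^2/R\bigr).\tag{8}$$

The function $H(z)=F(X+z)-F(X)-2mXz/R$ is convex, vanishes at zero, and satisfies

$$H(z)\le m\bigl(|X+z|-|X|\bigr)+mz^2/R+y.\tag{9}$$

Put $\omega=\min(|X|,L)/L$ and

$$m'=m\Bigl(1-\omega+\frac{5L}{2R}\Bigr)+\frac{5y}{8L}\ge0.$$

We show that $m_{j+1}\le m'$ on $A_{j+1}$. There $H$ is defined on $[-4L,4L]$. By symmetry, take $X\ge0$. Then (9) gives

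$$\frac{H(-L)}L\le\alpha_-:=m(1-2\omega)+\frac{mL}R+\frac yL,\qquad \frac{H(4L)}{4L}\le\alpha_+:=m+\frac{4mL}R+\frac y{4L}.$$

Note that $m'=(\alpha_++\alpha_-)/2$. With $\zeta'=(\alpha_+-\alpha_-)/2$, convexity gives $H(z)-\zeta'z\le m'|z|$ for $|z|\le L$.

For $|z|>L$, use (9) together with $L\le R$ and $|\zeta'|\le3m+y/L$:

$$H(z)-\zeta'z\le\Bigl(5m+\frac{2y}L\Bigr)\frac{z^2}L\le m'\,\frac{4Rz^2}{L^2}\le m'\,\frac{z^2}{R_{j+1}}.$$

The function $H(z)$ differs from $G_{t_{j+1}}(p_{j+1}+z)-G_{t_{j+1}}(p_{j+1})$ by a linear function. So $m_{j+1}\le m'$.

Finally, $\omega\ge|X|/L-X^2/L^2$. Combining this with (8) gives

$$\mathbb E^jm'\le m\Bigl(1-\frac{3\,\mathbb E^j|X|}{8L}+\frac{\delta^2}{L^2}+\frac{5L}{2R}+\frac{5\delta^2}{8LR}\Bigr)\le m\Bigl(1-\frac3{K^2}+\frac1{K^2}+\frac5{8K^2}+\frac5{32K^4}\Bigr).$$

The right side is at most $(1-K^{-2})m$, which proves (7).

**Total rewards.** Choose $j$ with $t_j\le N/2<t_{j+1}$. By the submartingale property, the monotonicity of $G_t$ and (6),

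$$\mathbb E^j\sum_{t_j<t\le N}V_t\le\mathbb E^jG_{t_j}(\mu_N)-G_{t_j}(p_j)\le m_j\bigl(\delta_j+\delta_j^2/R_j\bigr)\le2m_j\delta_j.$$

If the market buys $N$ signals, then with probability at least $(1-\varepsilon)/2$ the event $A_j$ occurs and $V_t\ge c$ for all $t\le N$. Iterating (7) yields

$$\frac{(1-\varepsilon)cN}4\le\frac{2B}a\sqrt{\frac{2M}N}\,(1-K^{-2})^{j-j_0}.$$

Since $j=\log N/\log M-O(1)$, we obtain $B=\Omega(cN^{3/2+\eta})$ with $\eta=K^{-2}/\log M$. Taking the smaller of the two values of $\eta$ completes the proof. ∎
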